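# Closest Solutions and Bounded Credits in International Kidney Exchange: Undecidability for Four Countries and Exchange Bound at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the credit system for international kidney exchange, each round uses a maximum set of transplants that is closest to a target allocation. What a country is still owed is carried over as credit. Benedek, Biró, Csáji, Johnson, Paulusma and Ye observed in simulations with unbounded cycle length that credits then stay low. We prove that, from four countries on, no algorithm can decide whether credits stay bounded.

This holds even if every round has the same compatibility graph, all seven solution concepts of those simulations agree, the closest solution is always unique, and alternating between two optimal solutions would clear all credits every second round. For unbounded cycle length and any fixed $\varepsilon>0$, no algorithm can even distinguish programmes with bounded credits from programmes in which one country receives at most an $\varepsilon$-fraction of its fair share in every round. Undecidability of boundedness extends to every exchange bound of at least three. The number of countries is best possible: for at most three countries, with identical rounds and a fixed tie-breaking order, the problem is decidable.

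## 1 Introduction

We study how far the long-term balance of credit-based kidney exchange, which has been observed experimentally, can be turned into a guarantee. We begin with the setting, for which we follow Benedek et al. [4].

**Kidney Exchange.** A *compatibility graph* is a directed graph $G=(V,A)$ whose vertices are patient-donor pairs. An arc leads from one pair to another if the first donor can give a kidney to the second patient. For an *exchange bound* $\ell\in\{2,3,\ldots,\infty\}$, an *$\ell$-cycle packing* is a set of vertex-disjoint directed cycles of length at most $\ell$. Its *size* is the number of vertices it covers. A packing of maximum size is an *optimal solution*.

**International Kidney Exchange.** In an international kidney exchange programme (IKEP), $V$ is partitioned into sets $V_1,\ldots,V_n$, one for each country in $N=\{1,\ldots,n\}$. For a packing $\mathcal C$, let $s_p(\mathcal C)$ be the number of covered vertices of $V_p$.

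**Cooperative Game Theory.** For $S\subseteq N$, let $v(S)$ be the maximum size of an $\ell$-cycle packing of $G[\bigcup_{p\in S}V_p]$. This defines the *associated game* $(N,v)$, called a *partitioned permutation game* if $\ell=\infty$. An *allocation* is a vector $y\in\mathbb R^N$ whose entries sum to $v(N)$. It lies in the *core* if $\sum_{p\in S}y_p\ge v(S)$ for all $S\subseteq N$.

Seven solution concepts are used in [4] to select an allocation. They are the Shapley value, the nucleolus, the Banzhaf, tau, benefit and contribution values, and the Banzhaf\* value, which takes credits into account directly. We recall the properties that we need in Section 2.1.

**The Model.** The credit system is due to Klimentova et al. [12]. In round $r$, the current *credits* $c^r$ are added to a fair *initial allocation* $y^r$. This gives the *target allocation* $x^r=y^r+c^r$. An optimal solution $\mathcal C^r$ is selected, and the credits become $c^{r+1}=x^r-s(\mathcal C^r)$. Initially $c^1=0$.

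An optimal solution is *weakly close* to $x^r$ if it minimizes the largest deviation $|x^r_p-s_p(\mathcal C)|$ among optimal solutions. It is *strongly close* if it lexicographically minimizes the list of all deviations, sorted from large to small. The *total relative deviation* after $r$ rounds is $\|c^{r+1}\|_1$ divided by the number of transplants so far.

We consider the simplest arrival pattern. An IKEP is *stationary* if in each round a fresh copy of one partitioned graph $G$ arrives, with no arcs between different copies. Pairs left over from an optimal solution then lie on no permitted cycle, so it does not matter how long they remain in the pool. Hence all rounds have the same game and the same initial allocation $y$. Put
$$D(G,y)=\{\,y-s(\mathcal C)\mid \mathcal C\text{ is an optimal solution of }G\,\}.$$
Then $c^{r+1}=c^r+d^r$ with $d^r\in D(G,y)$. Selecting a weakly close solution means choosing $d^r$ to minimize $\|c^r+d^r\|_\infty$.

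We call $y$ *attainable* if $0$ lies in the convex hull of $D(G,y)$. If $y$ is not attainable, a separating hyperplane shows that credits are unbounded however solutions are selected. If $y$ is rational and attainable, some periodic schedule keeps them bounded. One might expect closest solutions to do the same, but they need not.

*Example 1.* Let $n=3$ and $\ell=\infty$. Let $G$ consist of three cycles of length $15$ that share one vertex and are otherwise disjoint, with country counts $(4,6,5)$, $(3,3,9)$ and $(7,7,1)$. Only the grand coalition has positive value, so the Shapley value is $y=(5,5,5)$. This is the average of the last two cycles. With credits $(t,-t,0)$, $t\ge0$, the first cycle has largest deviation $t+1$, whereas the other two have largest deviation at least $t+2$. So the first cycle is always selected, and $c^{r+1}=(r,-r,0)$. ∎

This leads to the following problem. We fix $n$, $\ell$ and one of the two notions of closeness.

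> **Bounded Credits**
>
> *Instance:* A compatibility graph $G$ with $n$ countries, a rational allocation $y$, and a linear order on $D(G,y)$.
>
> *Question:* Are the credits of the stationary IKEP bounded if a closest optimal solution is selected in each round, with ties broken by the given order?

### Related Work

Strongly close solutions can be found in polynomial time for $\ell=2$ [5]. For $\ell=\infty$, Benedek et al. [4] proved that finding one is NP-hard, and gave a randomized algorithm that is polynomial for fixed $n$. These results concern a single round.

The evidence in [4] on many rounds is experimental. Over 24 rounds with four to ten countries, credits combined with strongly close solutions gave an average total relative deviation below 2% for every solution concept. The authors note that credits can accumulate in theory, referring to an example of Benedek, Biró, Paulusma and Ye [6]. That example repeats a three-vertex path with nucleolus $(2,0,0)$. This allocation is not attainable, so every selection rule fails on it. In our constructions the initial allocation is attainable, and the failure is caused by the rule.

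Greedy minimization of an accumulated error is known as *error diffusion*, and for the Euclidean norm there are general positive results. Adler et al. [1] proved that if all inputs lie in a fixed polytope, then always selecting a vertex nearest in Euclidean distance to the error-adjusted input keeps the error bounded. Czerwiński et al. [10] bound the error of Euclidean greedy signing for vectors from a finite set. Our results show that closeness as used in kidney exchange behaves very differently.

Stability questions are known to be undecidable for piecewise affine maps, over the rationals [8] and over the integers [3], and for constrained homogeneous walks [11]. For continuous systems with piecewise constant derivatives, Asarin, Maler and Pnueli [2] showed that reachability is decidable in the plane and undecidable in dimension three. Our threshold is analogous, since the credits of $n$ countries live in dimension $n-1$.

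Those reductions may prescribe which move is made in which region. Here all moves are available everywhere, the norm alone chooses among them, and the process starts at the origin. The main work is to simulate a computation under these restrictions. We use Conway's encoding of counter machines [9], together with the classical device of multiplying a number while moving it between two registers [13].

### Our Results

We call a partitioned graph *neutral*, with allocation $y$, if all seven solution concepts are defined on its game and lead to the same target $y+c$ for every credit vector $c$. Recall that it is undecidable whether a two-counter machine started with empty counters halts [13].

**Theorem 1.** *Let $\ell=\infty$, and fix $n\ge4$ and a rational $\varepsilon\in(0,1)$. From a two-counter machine $M$ one can compute a neutral graph $G$ with $n$ countries whose allocation $y$ is the average of two optimal solutions and has $y_1=v(N)/4>0$. In the stationary IKEP that selects weakly close solutions, the choice is unique in every round, and:*

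1. *if $M$ halts, the credits eventually alternate between two vectors;*
2. *if $M$ does not halt, country $1$ receives at most $\varepsilon y_1$ transplants in every round.*

As the weakly close solution is unique, it is also the strongly close one. The total relative deviation tends to $0$ in the first case and is always at least $(1-\varepsilon)/2$ in the second. So no algorithm can even approximately predict this evaluation measure in the long run.

Long cycles are not needed for undecidability.

**Theorem 2.** *Fix $n\ge4$ and $\ell\in\{3,4,\ldots,\infty\}$. From a two-counter machine $M$ one can compute a neutral graph $G$ with $n$ countries and no directed cycle of length more than $3$, whose allocation is the average of two optimal solutions. In the stationary IKEP that selects weakly close solutions, $d^r$ is uniquely determined in every round. If $M$ halts, the credits are bounded. Otherwise, the credit of country $1$ increases by at least $1$ in every round.*

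The number of countries cannot be lowered.

**Theorem 3.** *For $n\le3$ and every $\ell$, Bounded Credits is decidable, both for weakly and for strongly close solutions.*

We obtain the following dichotomy.

**Corollary 4.** *Let $\ell\in\{3,4,\ldots,\infty\}$. For both notions of closeness, Bounded Credits is decidable if $n\le3$ and undecidable if $n\ge4$. For $n\ge4$, no computable function of $|V|$ bounds the credits in all yes-instances, even if $G$ is neutral with allocation $y$.*

We prove Theorems 1 and 2 in Section 2, and Theorem 3 and Corollary 4 in Section 3.

## 2 The Proofs of the Undecidability Results

We first show that every finite nonempty set of zero-sum vectors in $\mathbb Z^4$ occurs as $D(G,y)$ for a neutral graph. We then construct a set on which the closest-solution rule simulates a counter machine.

### 2.1 From Vectors to Compatibility Graphs

The solution concepts are defined in [4]. We use the following standard facts.

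The first six concepts, where defined, are allocations that give equal amounts to interchangeable players and $0$ to a player who never changes the value of a coalition. The nucleolus and the tau value are defined if the core is nonempty. The benefit and contribution values are defined if
$$\sum_{p\in N}\bigl(v(N)-v(N\setminus\{p\})-v(\{p\})\bigr)>0.$$
The Banzhaf value is obtained by rescaling the vector
$$\psi_p=2^{1-n}\sum_{S\subseteq N\setminus\{p\}}\bigl(v(S\cup\{p\})-v(S)\bigr)$$
to have sum $v(N)$. The Banzhaf\* target is the Banzhaf value of the game $S\mapsto v(S)+\sum_{p\in S}c_p$.

**Lemma 5.** *Let $n=4$. Suppose that $v(S)=v_{|S|}$ depends only on $|S|$, that $v_4=2(v_3-v_1)$, and that $v_k<kv_4/4$ for $k=1,2,3$. Then $G$ is neutral, with $y_p=v_4/4$ for all $p$. It remains neutral if we add countries that consist of one isolated vertex each, and these are allocated $0$.*

*Proof.* The vector $y$ lies in the core, and $v_4-v_3-v_1>0$. Moreover,
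$$\psi_p=\tfrac18\bigl(v_1+3(v_2-v_1)+3(v_3-v_2)+(v_4-v_3)\bigr)=v_4/4>0.$$
So the first six concepts are defined, and by symmetry they equal $y$. For the credit-adjusted game, $\psi$ becomes $y+c$. This vector already has sum $v(N)$, so it is the Banzhaf\* target. Adding isolated countries affects none of these arguments. ∎

**Lemma 6.** *Let $\ell=\infty$ and let $D\subset\mathbb Z^4$ be a finite nonempty set of zero-sum vectors. Let $K\ge3$ be an integer with $K\ge\|d\|_\infty+2$ for all $d\in D$. One can construct a neutral graph $G$ with allocation $y=(K,K,K,K)$ such that $\mathcal C\mapsto y-s(\mathcal C)$ is a bijection from the optimal solutions to $D$.*

*Proof.* Take vertices $h_p\in V_p$ for $p=1,\ldots,4$, with arcs $(h_p,h_q)$ for all $p<q$. Add the following directed paths, whose inner vertices are all new.

- For each $d\in D$, add a path from $h_4$ to $h_1$ with $K-d_p-1\ge1$ inner vertices in each $V_p$. It has $4K-4$ inner vertices in total.
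- For each triple $S\subset N$, add a path from $h_{\max S}$ to $h_{\min S}$ with $2K-3$ inner vertices. These belong to the countries in $S$, with at least one in each.

Every cycle uses an added path. Every added path starts in $\{h_3,h_4\}$ and ends in $\{h_1,h_2\}$, and none leads from $h_3$ to $h_2$.

Hence a packing that uses the path of some $d\in D$ uses no other added path. Its size is at most $4K$. Equality holds only for the cycle formed by this path and $h_1h_2h_3h_4$, which has $s(\mathcal C)=y-d$. Any other packing uses at most two added paths and has size at most $4+2(2K-3)<4K$. This gives the bijection.

A triple $S$ contains exactly one added path in full, so $v(S)=2K$. Smaller coalitions contain none. Thus $(v_1,v_2,v_3,v_4)=(0,0,2K,4K)$, and Lemma 5 applies. ∎

**Lemma 7.** *Let $\ell\ge3$ and let $D\subset\mathbb Z^4$ be a finite nonempty set of zero-sum vectors. One can construct a neutral graph $G$ with four countries and no directed cycle of length more than $3$, whose allocation $y$ satisfies $D(G,y)=D$.*

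*Proof.* We first realize a translate of $D$, and then correct the game.

Fix $d^0\in D$ and a vertex $h\in V_1$. For each $d\in D\setminus\{d^0\}$, let $k=1+\|d^0-d\|_1/2$ and build a chain of directed cycles $C_1,\ldots,C_{2k}$. The first and last have length $2$, and the others have length $3$. Consecutive cycles share exactly one vertex, and non-consecutive cycles are disjoint. So each cycle has one *private* vertex that lies on no other cycle of the chain. The private vertex of $C_1$ is $h$, and different chains share only $h$. The resulting graph has no other cycles.

A packing of one chain has size at most $3k-1$, with equality only if it consists of all odd-numbered cycles or of all even-numbered cycles. Indeed, any other choice of $k$ disjoint cycles contains both end cycles and has size $3k-2$, while fewer cycles give size at most $3k-3$. The odd choice uses $h$ and the even choice does not. Therefore the optimal solutions are exactly those that make the odd choice in at most one chain and the even choice in all others.

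Both choices cover all non-private vertices of the chain, which we assign to country $1$. Apart from $h$, we assign $\max(d^0_p-d_p,0)$ private vertices of odd cycles to country $p$. We assign one private vertex of an even cycle to country $1$, and $\max(d_p-d^0_p,0)$ of the remaining ones to country $p$. Switching this chain from even to odd then adds $d^0-d$ to $s(\mathcal C)$. So there is an integer vector $z$ such that
$$\{s(\mathcal C)\mid \mathcal C\text{ is optimal}\}=\{z-d\mid d\in D\}.\tag{1}$$

Write the game as $v=\sum_{S\ne\emptyset}\lambda_S\chi_S$, where $\chi_S(S')$ is $1$ if $S\subseteq S'$ and $0$ otherwise. By Möbius inversion, the coefficients $\lambda_S$ are unique integers. We now add components whose optimal solutions cover all their vertices. Each such component adds its own game to $v$, and (1) is preserved if we add its country counts to $z$. Below, $\lambda_S$ and $z$ always refer to the current graph.

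*Step 1.* Take one vertex from each country, named $p,q,t,t'$ after their countries. The component formed by the cycles $pqp$, $pqtp$ and $tt't$ has game
$$2\chi_{\{p,q\}}+2\chi_{\{t,t'\}}+\chi_{\{p,q,t\}}-\chi_N.$$
For a large even integer $\mu>0$, add $\lambda_N+2\mu$ such components, spread as evenly as possible over the four triples $\{p,q,t\}$. Then $\lambda_N=-2\mu$. The coefficient of each triple is $\mu/2+O(1)$ as $\mu$ grows, so we may assume that it is at most $\mu$.

*Step 2.* The three-vertex component formed by $pqp$ and $pqtp$ has game $2\chi_{\{p,q\}}+\chi_{\{p,q,t\}}$. Use such components to raise the coefficient of every triple to $\mu$.

*Step 3.* For ordered pairs $p\ne q$, choose integers $n'_{pq}$ with $n'_{pq}+n'_{qp}=-\lambda_{\{p,q\}}$. Since $\sum_pz_p=v(N)=\sum_S\lambda_S$, the four numbers
$$z_p-\lambda_{\{p\}}+\sum_{q\ne p}n'_{pq}$$
have sum $2\mu$. By moving units between $n'_{pq}$ and $n'_{qp}$, we make each of them equal to $\mu/2$.

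Put $n_{pq}=n'_{pq}+\Lambda/2$, where $\Lambda>0$ is even and so large that $0<n_{pq}\le2n_{qp}$ for all $p\neq q$. For each pair, named so that $n_{pq}\ge n_{qp}$, add the following disjoint cycles:

- $n_{pq}-n_{qp}$ cycles with two vertices in $V_p$ and one in $V_q$;
- $2n_{qp}-n_{pq}$ cycles with one vertex in each of $V_p$ and $V_q$.

These contain $n_{pq}$ vertices of $V_p$ and $n_{qp}$ vertices of $V_q$. Now every pair has coefficient $\Lambda$, and $z_p-\lambda_{\{p\}}=(\mu+3\Lambda)/2$ for all $p$.

*Step 4.* Add $2$-cycles and $3$-cycles inside single countries until all $\lambda_{\{p\}}$ equal a common value $\beta$. This leaves $z_p-\lambda_{\{p\}}$ unchanged.

The final game has
$$v_1=\beta,\qquad v_2=2\beta+\Lambda,\qquad v_3=3\beta+3\Lambda+\mu,\qquad v_4=4\beta+6\Lambda+2\mu.$$
So Lemma 5 applies, and $y_p=v_4/4=z_p$. By (1), we have $D(G,y)=D$. ∎

### 2.2 Simulating a Counter Machine

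We use the following form of Conway's encoding [9]. It allows the encoding number to pick up irrelevant factors, and we include the proof for that reason.

**Lemma 8.** *From a two-counter machine $M$ and an integer $P_0$ one can compute an even integer $P\ge P_0$ and rationals $\rho_1,\ldots,\rho_{P-1}\in(0,P]$ with the following properties.*

*(a) Each $P\rho_j$ is an integer whose prime factors divide $P$, and $\rho_jm$ is an integer whenever $m\equiv j\pmod P$.*

*(b) Start with a positive integer $m$ coprime to $P$. As long as $m\equiv j\pmod P$ with $1\le j\le P-1$, replace $m$ by $J\rho_jm$, where $J$ is any positive integer coprime to $P$ and may vary between steps. This process reaches a multiple of $P$ if and only if $M$ halts.*

*Proof.* Number the instructions of $M$ as $1,\ldots,t$, with $1$ the initial one. An instruction halts, or increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the test.

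Let $\pi_1=1$, and let $\pi_2,\ldots,\pi_{t+1}$ be distinct primes larger than $3$ with $\pi_{t+1}\ge P_0$. Put $P=6\pi_2\cdots\pi_{t+1}$. We encode instruction $i$ with counter values $a,b$ by any number $m=\pi_i2^a3^bJ$ with $J$ coprime to $P$. No such number is divisible by $P$.

The residue $j$ of $m$ determines $\gcd(m,P)$. It therefore determines the current instruction and which counters are zero. If this instruction does not halt, it also determines the next instruction $i'$ and the factor $\theta\in\{1,2,3,\frac12,\frac13\}$ that updates the counters. In that case put $\rho_j=\theta\pi_{i'}/\pi_i$. For all other $j$, put $\rho_j=P$.

The denominator of $\rho_j$ divides $\gcd(j,P)$, which gives (a). Property (b) follows by induction on the number of steps. ∎

For a finite set $W\subset\mathbb Q^3$, the *greedy walk* starts at the origin and repeatedly adds a vector $d=(d_X,d_Y,d_Z)\in W$ that minimizes the $1$-norm of the new position. The next lemma is the main step of our proofs.

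**Lemma 9.** *From a two-counter machine $M$ and an integer $P_0\ge100$ one can compute integers $P\ge P_0$ and $\Omega\ge2P$, and a finite set $W\subset\mathbb Q^3$ containing two opposite vectors $w^+,w^-$, such that:*

*(a) $\|d\|_1\le(1+3/P)\Omega$ for all $d\in W$, and $d_X+d_Y+d_Z\ge(1-1/P)\Omega$ for all $d\in W\setminus\{w^+,w^-\}$;*

*(b) every step of the greedy walk is uniquely determined;*

*(c) if $M$ halts, the walk eventually alternates between $w^-$ and $w^+$, and otherwise it uses neither.*

*Proof.* We denote positions by $(X,Y,Z)$. The coordinate $X$ will act as a finite control, and $Y$ will hold the number $m$ of Lemma 8.

One step of $M$ is simulated as follows. Vectors $f^\pm$ repeatedly subtract $P$ from $m$ while increasing $Z$. A vector $e_i$ then writes the remainder $i$ into $X$, and a vector $g$ corrects $Z$ for the rounding. Vectors $b_i^\pm$ empty $Z$ at a rate depending on $i$, which performs the multiplication. Finally, $o_i$ resets $X$.

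**The constants.** Take $P$ and the numbers $\rho_j$ from Lemma 8. Put $a_0=0$, and $a_j=P^j$ for $1\le j\le P-1$. Let
$$u=P^P,\quad \kappa=u-1,\quad B=P^3u,\quad L=P^5u,\quad R=L-B,\quad U=P^6u,$$
$$\Omega=(U+1)U+B-\kappa,\qquad E=2\Omega-L+PU.$$
Note that $a_j\le u/P$, that $\Omega\equiv1\pmod P$, and that $E>2\Omega>2U^2$.

For $1\le j\le P-1$, choose a positive integer $\tau_j$ such that
$$\tau_j(\Omega-a_j)\equiv(\rho_j-1)U+\frac{L-2a_j}{P}\pmod{\rho_jPU}\tag{2}$$
and
$$\delta_j:=\frac{E}{P\tau_j-2}\in[Pu,\,2Pu].\tag{3}$$
To see that this is possible, note that $\Omega-a_j\equiv1\pmod P$ and that all prime factors of the modulus in (2) divide $P$. So (2) is solved by a full residue class modulo $\rho_jPU\le P^8u$. Condition (3) confines $\tau_j$ to an interval of length $E/(2P^2u)>P^{10}u$, which must meet this class.

By (3), we also have $\tau_j>P^{10}u$. The modulus and the right-hand side of (2) are even and $\Omega-a_j$ is odd, so $\tau_j$ is even. By (2), there is an integer $J_j\equiv1\pmod P$ with
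$$U+\tau_j(\Omega-a_j)-\frac{L-2a_j}{P}=J_j\rho_jU.\tag{4}$$
The left-hand side is positive, so $J_j>0$.

Finally, for $1\le j\le P-1$ put
$$q_j=2(P-j),\qquad \nu_j=q_j+3-\frac{2j}{P},\qquad \xi_j=a_j-q_jPu,$$
$$\gamma_j=L\Bigl(1-\frac jP\Bigr)-\kappa-\nu_ja_j,\qquad \eta_j=B-\kappa-ju+\nu_j(\delta_j-a_j).$$
From $P\ge100$ and $0<\nu_j\le2P+1$ we obtain
$$-2P^2u<\xi_j<0,\qquad 0<\gamma_j<L,\qquad 0<\eta_j<2B.$$

**The vectors.** The set $W$ is given in Table 1. Write $t^+=\max(t,0)$. At a position with $Y,Z\ge0$, define the *cost* of $d$ as $\|(X,Y,Z)+d\|_1-Y-Z-\Omega$. The greedy walk selects a vector of least cost. The cost is the sum of the *base cost*
$$|X+d_X|+d_Y+d_Z-\Omega$$
and the nonnegative *penalty* $2(-Y-d_Y)^++2(-Z-d_Z)^+$.

| | vector | base cost | penalty |
|---|---|---|---|
| $f^+$ | $(L,\ 0,\ \Omega-R)$ | $\lvert X+L\rvert-R$ | $0$ |
| $f^-$ | $(-L,\ -PU,\ \Omega-B+PU)$ | $\lvert X-L\rvert-B$ | $2(PU-Y)^+$ |
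| $e_j$ | $(\xi_j-R,\ \eta_j-jU,\ \Omega+\gamma_j-\eta_j+jU)$ | $\lvert X+\xi_j-R\rvert+\gamma_j$ | $2(jU-\eta_j-Y)^+$ |
| $g$ | $(Pu,\ \Omega+\Omega/P,\ -\Omega/P)$ | $\lvert X+Pu\rvert$ | $2(\Omega/P-Z)^+$ |
| $b_j^\pm$ | $(\pm2a_j,\ \Omega-a_j+\delta_j,\ -\delta_j)$ | $\lvert X\pm2a_j\rvert-a_j$ | $2(\delta_j-Z)^+$ |
| $o_j$ | $(a_j-B,\ \Omega-B+\kappa+ju,\ -ju)$ | $\lvert X+a_j-B\rvert-B+\kappa$ | $2(ju-Z)^+$ |
| $w^\pm$ | $(\pm(\Omega+2R-4B),\ 0,\ 0)$ | $\lvert X\pm(\Omega+2R-4B)\rvert-\Omega$ | $0$ |

**Table 1.** The set $W$. Here $1\le j\le P-1$, and $W$ also contains $o_0$.

Every $d\ne w^\pm$ satisfies
$$|d_X|\le L,\qquad |d_Y+d_Z-\Omega|\le L,\qquad \min(d_Y,d_Z)\ge-\Omega/P.\tag{5}$$
Also, $\|w^\pm\|_1\le\Omega+2L$. As $2L\le\Omega/P$, this proves (a).

**The greedy choices.** We determine the cheapest vector at six kinds of positions, all with $Y,Z\ge0$. In each case it is unique and has penalty $0$, so $Y$ and $Z$ remain nonnegative.

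*Case 1. If $X=-B$, the walk selects $f^+$.*

The cost of $f^+$ is $0$. The base costs of $f^-$, $e_j$, $g$, $b_j^\pm$, $o_j$ and $w^\pm$ are at least $L$, $\gamma_j$, $B-Pu$, $B-3a_j$, $B-a_j$ and $2R-5B$, respectively. All of these are positive.

*Case 2. Let $X=R$ and $Y=tU$ for an integer $t\ge0$. The walk selects $f^-$ if $t\ge P$, it selects $e_t$ if $1\le t<P$, and it selects $w^-$ if $t=0$.*

The base cost of $f^-$ is $0$, and the cost of $w^-$ is $R-4B$. The base cost of $e_j$ is
$$|\xi_j|+\gamma_j=(P-j)(P^4u+2Pu)-\bigl(\kappa+(\nu_j+1)a_j\bigr).$$
The last bracket lies between $0$ and $4u$. So these base costs strictly decrease with $j$, and they lie strictly between $0$ and $R-4B=L-5B$. All remaining vectors have base cost greater than $R-2B$.

The penalty of $f^-$ is $0$ if $t\ge P$, and exceeds $U$ otherwise. The penalty of $e_j$ is $0$ if $j\le t$, and exceeds $U$ otherwise. Since $U>R$, the assertion follows.

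In the next three cases we have $|X|\le2P^2u$. Then $f^\pm$, $e_j$ and $w^\pm$ have base cost at least $B-2P^2u>2P^2u$, whereas the selected vector will cost at most $2P^2u$. So we need only compare $g$, $b_j^\pm$ and $o_j$. In this range, the base cost of $o_j$ is $\kappa-X-a_j$.

*Case 3. If $X=a_i-tPu$ with $i\ge1$ and $t\in\{1,\ldots,q_i\}$, and $Z\ge\Omega/P$, the walk selects $g$.*

The cost of $g$ is at most $(t-1)Pu+u$. Each $b_j^\pm$ and each $o_j$ costs at least $|X|-3a_j>tPu-u$, which is larger.

*Case 4. If $X=\pm a_i$ with $i\ge1$, and $Z\ge\delta_i$, the walk selects $b_i^\mp$.*

This vector costs $0$, and $b_i^\pm$ costs $2a_i$. Both vectors $b_j^+,b_j^-$ cost at least $a_i-3a_j>0$ if $j<i$, and at least $a_j-a_i>0$ if $j>i$. The vector $g$ costs at least $Pu-a_i>0$, and $o_j$ costs at least $\kappa-a_i-a_j>0$.

*Case 5. If $X=-a_i$ and $Z=iu$ with $0\le i\le P-1$, the walk selects $o_i$.*

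This vector costs $\kappa$. For $j<i$, the vector $o_j$ costs $\kappa+a_i-a_j>\kappa$. For $j>i$, its penalty is at least $2u$, so it costs at least $\kappa-a_j+2u>\kappa$. By (3), each $b_j^\pm$ also has penalty at least $2u$, so it costs at least $2u-a_j>\kappa$. The vector $g$ costs at least $Pu-a_i>\kappa$.

*Case 6. If $X=R-(\Omega+2R-4B)$, the walk selects $w^+$.*

The cost of $w^+$ is $R-\Omega<0$, and that of $w^-$ is positive. By (5), every other vector costs at least $|X|-2L>0$.

**The simulation.** By Case 5 with $i=0$, the first step is $o_0$. It leads to $(-B,(U+1)U,0)$, and $U+1$ is coprime to $P$.

Suppose that the walk is at $(-B,mU,0)$, where $m=kP+i$ is a positive integer and $0\le i<P$. We have $f^++f^-=(0,-PU,E)$. By Cases 1 and 2, the walk uses $f^+$, followed by $k$ repetitions of $f^-,f^+$. It arrives at
$$(R,\ iU,\ kE+\Omega-R).$$
If $i=0$, then by Cases 2 and 6 it alternates between $w^-$ and $w^+$ forever.

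Now let $i\ge1$, and put
$$T=m\Bigl(\tau_i-\frac2P\Bigr)-\nu_i=m\tau_i-2k-q_i-3.$$
This is a positive odd integer, because $\tau_i>P^{10}u$ and both $\tau_i$ and $q_i$ are even. We claim that the walk continues with $e_i$, then $q_i$ copies of $g$, then $T$ vectors $b_i^-,b_i^+,\ldots,b_i^-$, and finally $o_i$.

Case 2 gives $e_i$, after which $X=a_i-q_iPu$. Adding $q_i$ copies of $g$ brings $X$ to $a_i$ and brings $Z$ to
$$\begin{aligned}
kE+2\Omega-R+\gamma_i-\eta_i+iU-2\Omega\Bigl(1-\frac iP\Bigr)
&=\frac mPE+\frac iPL-R+\gamma_i-\eta_i\\
&=\frac mPE-\nu_i\delta_i+iu\\
&=T\delta_i+iu.
\end{aligned}$$
As this is nonnegative, $Z\ge\Omega/P$ holds before each of these steps, so Case 3 applies to each. Next, Case 4 applies $T$ times. Since $T$ is odd, the walk reaches $X=-a_i$ and $Z=iu$. By Case 5 it then selects $o_i$, which restores $X=-B$ and $Z=0$. This proves the claim.

It remains to compute $Y$. Since leaving $(-B,mU,0)$, the walk has made $(2k+1)+1+q_i+T+1=m\tau_i$ steps. Summing $d_Y+d_Z$ over them gives
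$$\begin{aligned}
&m\tau_i\Omega-(k+1)R-kB+\gamma_i-Ta_i-B+\kappa\\
&\qquad=m\tau_i\Omega-\frac mPL-(T+\nu_i)a_i\\
&\qquad=m\Bigl(\tau_i(\Omega-a_i)-\frac{L-2a_i}{P}\Bigr).
\end{aligned}$$
By (4), the new position is $(-B,\ J_i\rho_im\,U,\ 0)$.

So the walk carries out the process of Lemma 8(b). It uses $w^\pm$ exactly when that process reaches a multiple of $P$, and every position it visits is covered by one of the six cases. This proves (b) and (c). ∎

### 2.3 Completing the Proofs

Define
$$\Phi(X,Y,Z)=(X+Y+Z,\ X-Y-Z,\ -X+Y-Z,\ -X-Y+Z).$$
The four entries sum to $0$. Together with their negatives, they run through all eight expressions $\pm X\pm Y\pm Z$. Hence $\|\Phi(X,Y,Z)\|_\infty=\|(X,Y,Z)\|_1$.

Take $W$ from Lemma 9. Let $Q$ be a positive multiple of $P$ such that
$$D=\{Q\Phi(d)\mid d\in W\}$$
consists of integer vectors. If $D(G,y)=D$, then under weakly close solutions the credits are the images under $Q\Phi$ of the positions of the greedy walk, and each $d^r$ is unique. Moreover, $y$ is the average of two optimal solutions, because $w^+=-w^-$.

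For $n>4$ we add $n-4$ countries with one isolated vertex each. By Lemma 5 the graph stays neutral, and the credits of these countries are always $0$. So it suffices to treat $n=4$.

*Proof of Theorem 1.* Apply Lemma 9 with $P_0\ge\max(100,5/\varepsilon)$, and put $K=Q\Omega(1+4/P)$. By Lemma 9(a), we may apply Lemma 6 to $D$ and $K$. We obtain a neutral graph with $y_1=K=v(N)/4$, in which every vector of $D$ corresponds to exactly one optimal solution. So the weakly close solution is unique in every round.

If $M$ halts, the credits eventually alternate between two vectors by Lemma 9(c). Otherwise $w^+$ and $w^-$ are never used. By Lemma 9(a), the number of transplants for country $1$ in each round is then at most
$$K-Q\Omega\Bigl(1-\frac1P\Bigr)=\frac{5Q\Omega}{P}\le\varepsilon y_1.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 9 with $P_0=100$, and apply Lemma 7 to $D$. If $M$ halts, the credits are bounded by Lemma 9(c). Otherwise, the credit of country $1$ increases by at least $Q\Omega(1-1/P)\ge1$ in every round. ∎

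## 3 The Proof for Three Countries

With three countries, the credits move in a plane. As for the planar systems of [2], the key is to understand trajectories that spiral.

**Theorem 3 (restated).** *For $n\le3$ and every $\ell$, Bounded Credits is decidable, both for weakly and for strongly close solutions.*

*Proof.* Compute $D=D(G,y)$ by enumeration. After scaling and appending zero coordinates, we may assume that $n=3$ and $D\subset\mathbb Z^3$. If $y$ is not attainable, which can be tested by linear programming, the answer is no. If $D=\{0\}$, the answer is yes. Assume that neither holds. Let $\Delta=\max_{d\in D}\|d\|_\infty$, and let $F(c)\in D$ be the vector selected when the credits are $c$.

The vector $F(c)$ is determined by the outcomes of all comparisons between numbers $|c_p+d_p|$ and $|c_q+d'_q|$, where $d,d'\in D$. Each outcome is determined by the signs of the sum and the difference of $c_p+d_p$ and $c_q+d'_q$. Since $c_1+c_2+c_3=0$, we obtain:

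$(*)$ *$F(c)$ is determined by the six linear forms $c_p$ and $c_p-c_q$ $(p<q)$. For a form whose absolute value exceeds $2\Delta$, only the sign matters.*

**Claim.** *The sequence $d^1,d^2,\ldots$ is eventually periodic.*

This is clear if a credit vector repeats. So assume that none does. As the credits are integral, $\|c^r\|_\infty\to\infty$, and we may restrict attention to points far from the origin.

The zero lines of the six forms divide the plane into twelve sectors, separated by twelve rays. Consider a ray on which the form $\varphi$ vanishes. Its *strip* consists of the points in the two adjacent sectors with $|\varphi|\le2\Delta$. A *cell* is the part of a sector outside the strips.

Far from the origin, the following statements hold. The strips are disjoint. Each step changes every form by at most $2\Delta$, so it stays in its strip or cell, or moves to a neighbouring one. By $(*)$, $F$ is constant on each cell. On a strip together with its two neighbouring cells, $F$ depends only on the form $\varphi$ of that strip.

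A *crossing* is a part of the trajectory that leads from a strip through a cell to the next strip. Suppose first that there are finitely many crossings. Then the trajectory eventually stays in one cell, or it returns infinitely often to one strip and visits no other. In the first case $d^r$ is eventually constant. In the second case the integer $\varphi(c^r)$ repeats a value. As it determines both $d^r$ and $\varphi(c^{r+1})$, the claim follows.

Now suppose, for a contradiction, that there are infinitely many crossings. The constant step of a crossed cell moves away from the first ray and towards the second. So no cell is crossed in both directions, and the trajectory winds around the origin infinitely often in one direction.

Between two consecutive crossings, the form $\varphi$ of the current strip satisfies $|\varphi|\le4\Delta$. Indeed, an excursion into a cell starts with $|\varphi|\le4\Delta$, and it returns to the strip only if its constant step decreases $|\varphi|$. No value of $\varphi$ can repeat during this time. Otherwise $\varphi$ would be periodic from then on, and there would be no further crossing. Hence at most $12(8\Delta+1)$ steps of a full turn start in a strip. Together they increase $\|c\|_\infty$ by at most $12(8\Delta+1)\Delta$.

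In a cell, let $c_p$ be the entry of largest absolute value, and let $\sigma$ be its sign. Then $|c_p|$ is the sum of the other two absolute values, so it exceeds each by more than $2\Delta$. Both rules therefore select a vector that minimizes $\sigma d_p$, and $\|c\|_\infty$ changes by $\min_{d\in D}\sigma d_p$.

This change is at most $0$, because $y$ is attainable. As $D\ne\{0\}$, it is at most $-1$ in some cell. The number of steps needed to cross that cell tends to infinity with the distance from the origin. So every sufficiently late full turn decreases $\|c\|_\infty$. This contradicts $\|c^r\|_\infty\to\infty$ and proves the claim.

To decide the problem, enumerate all pairs $(r,t)$ of positive integers. For each pair, simulate the programme up to round $r+t$, put $e=c^{r+t}-c^r$, and test whether
$$F(c^{r+i}+ke)=d^{r+i}\qquad\text{for all }0\le i<t\text{ and all integers }k\ge0.$$
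This test is finite. From a computable value of $k$ onwards, each form that does not vanish on $e$ has constant sign and absolute value above $2\Delta$ at these points. By $(*)$, the left-hand side then no longer changes.

The test succeeds exactly when the steps have period $t$ from round $r$ onwards. By the claim, it succeeds for some pair. For that pair, the credits are bounded if and only if $e=0$. ∎

*Proof of Corollary 4.* The dichotomy follows from Theorems 2 and 3. Suppose that a computable function of $|V|$ bounded the credits in the neutral yes-instances. The instances of Theorem 2 have integral credits, so we could simulate one until a credit vector repeats or exceeds this bound. This would decide whether $M$ halts, which is impossible. ∎

## 4 Conclusions

For exchange bound at least three, we determined the number of countries from which boundedness of credits under closest solutions becomes undecidable in stationary programmes. It is four, the smallest number of countries simulated in [4]. Our graphs are very large and specially designed, so they do not contradict those simulations. They show that the observed stability does not hold for all graphs with an attainable initial allocation, and that no decidable condition characterizes when it holds. This is true for each of the seven solution concepts, and for both weakly and strongly close solutions.

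The obstacle lies in the notion of closeness, and it disappears under other selection rules. Suppose that $y$ is attainable. By [1], credits stay bounded if we always select a vertex of the convex hull of the vectors $s(\mathcal C)$, taken over optimal solutions, that is nearest to the target in Euclidean distance.

A simpler rule, following Blackwell's approachability argument [7], selects an optimal solution that maximizes $\sum_pc^r_ps_p(\mathcal C)$. Attainability gives $\langle c^r,d^r\rangle\le0$, so $\|c^{r+1}\|_2^2\le\|c^r\|_2^2+\|d^r\|_2^2$. Hence the total relative deviation tends to $0$. For $\ell=\infty$, this rule needs only one maximum weight perfect matching per round. It would be worth including both rules in future simulations.

Our constructions use few countries with very many pairs each. The NP-hardness result of [4] concerns the opposite situation, which suggests the following question.

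**Open Problem 1.** For $\ell=\infty$, is Bounded Credits decidable if the number of countries is part of the input, but each country has at most two vertices in $G$?

## References

1. Adler, R.L., Kitchens, B., Martens, M., Pugh, C., Shub, M., Tresser, C.: Convex dynamics and applications. Ergodic Theory and Dynamical Systems 25 (2005). arXiv:math/0402115
2. Asarin, E., Maler, O., Pnueli, A.: Reachability analysis of dynamical systems having piecewise-constant derivatives. Theoretical Computer Science 138, 35–65 (1995)
3. Ben-Amram, A.M.: Mortality of iterated piecewise affine functions over the integers: decidability and complexity. Computability 4, 19–56 (2015)
4. Benedek, M., Biró, P., Csáji, G., Johnson, M., Paulusma, D., Ye, X.: Computing balanced solutions for large international kidney exchange schemes when cycle length is unbounded. arXiv:2312.16653
5. Benedek, M., Biró, P., Kern, W., Pálvölgyi, D., Paulusma, D.: Partitioned matching games for international kidney exchange. arXiv:2301.13181
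6. Benedek, M., Biró, P., Paulusma, D., Ye, X.: Computing balanced solutions for large international kidney exchange schemes. arXiv:2109.06788
7. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics 6, 1–8 (1956)
8. Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., Tsitsiklis, J.N.: Deciding stability and mortality of piecewise affine dynamical systems. Theoretical Computer Science 255, 687–696 (2001)
9. Conway, J.H.: Unpredictable iterations. In: Proceedings of the 1972 Number Theory Conference, Boulder, pp. 49–52 (1972)
10. Czerwiński, W., Dadush, D., Ergen, E., Ghosh, A., Lasota, S., Orlikowski, Ł.: Greedy vector balancing. arXiv:2606.17991
11. Gamarnik, D.: On deciding stability of constrained homogeneous random walks and queueing systems. Mathematics of Operations Research 27, 272–293 (2002)
12. Klimentova, X., Viana, A., Pedroso, J.P., Santos, N.: Fairness models for multi-agent kidney exchange programmes. Omega 102, 102333 (2021)
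13. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
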